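\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Lb}{\bar{L}}
\newcommand{\vx}{\underline{x}}
\newcommand{\va}{\underline{a}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Vh}{\widehat{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Capacity of the Shotgun Sequencing Channel with Adversarial Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shotgun sequencer returns unordered substrings (\textit{reads}) of a stored string, and symbols read with low confidence may be treated as erased. Existing capacity bounds take these erasures to be independent. We ask how much harm the same number of erasures can do when they are placed as badly as possible. We consider a circular binary string of length $n$, randomly located reads of length $\Lb\log n$ at coverage depth $c$, and an adversary who erases up to a fraction $\delta$ of each read, where $\Lb(1-\delta)>1$. We determine the list-decoding capacity when the adversary knows the codeword and the read locations. It equals the unique-decoding capacity when the adversary knows only the locations. As $c\to\infty$ it tends to $\min\{1-\delta,\,(1-\delta-1/\Lb)/\delta\}$, which is also the zero-error list-decoding capacity when all $n$ substrings are read. Thus deep sequencing removes the cost of the lost order exactly when $\Lb(1-\delta)^2\ge1$. If the adversary knows neither the codeword nor the locations, the capacity is $1-e^{-c(1-\delta-1/\Lb)}$, and trimming the reads is a worst strategy. The main tool is a container lemma which shows that, for most codewords, erasures tailored to create false overlaps give the adversary no advantage in rate.
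\end{abstract}

\section{Introduction}
Data stored in a long DNA molecule is retrieved by shotgun sequencing, which produces many short reads from unknown locations. The classical analysis of this process is due to Lander and Waterman \cite{LW}, and Motahari, Bresler and Tse \cite{MBT} found the conditions under which a random string can be assembled from its reads. In a storage system the string is a codeword, and the relevant quantity is a channel capacity (see \cite{SH} for a survey). For noiseless reads of length $\Lb\log n$, $\Lb>1$, at coverage depth $c$, Ravi, Vahid and Shomorony \cite{RVS} showed that the capacity is $1-e^{-c(1-1/\Lb)}$.

Narayanan, Krishnan and Parekh \cite{NKP} modelled low quality scores as erasures. In their channel $\mathsf{SSE}(\delta)$, every symbol of every read is erased independently with probability $\delta$. They studied achievable rates and compared erased reads numerically with shorter, noiseless ones. An upper bound, not tight in general, appears in \cite{ANK}. More is known when the fragments do not overlap. Liu and Raviv \cite{LR} recently matched the achievable rate of \cite{RVS2} for the noisy torn paper channel, and Goyal \emph{et al.} \cite{GPRK} treated short strands whose reads share synthesis errors. In all these works the noise has a known law.

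Worst-case errors have been studied from other directions. The closest model to ours is that of Shomorony, Courtade and Tse \cite{SCT}. They consider the assembly of a given, uncoded genome from all of its substrings of length $L$, under adversarial erasures that are limited both per read and per base. Codes that can be recovered from the multiset of all such substrings (the \textit{$L$-multispectrum}) are constructed in \cite{EGYM,MY}, where \cite{MY} allows a limited number of missing or erroneous substrings. Adversarial tearing into disjoint pieces is treated in \cite{BMYY}. We know of no capacity result in which a constant fraction of every read is erased adversarially.

That is the problem we consider here. A quality score may depend on the position within the read, on the position within the molecule, and on the surrounding bases. It is therefore natural to ask what can be guaranteed from the \emph{number} of erasures in each read alone. For the ordinary erasure channel nothing is lost, since list decoding achieves the rate $1-\delta$ against any placement \cite{Gur}. In shotgun sequencing, an adversary has three further options. It can erase the same positions in overlapping reads, which reduces the coverage. It can erase the overlaps, which prevents merging. Finally, if it sees the codeword, it can erase the disagreements between unrelated reads, which creates false overlaps.

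We find the optimal combination of the first two attacks, and we show that a suitable code with list decoding neutralizes the third. The last step is the main difficulty. The analyses in \cite{RVS,NKP} count the reads that match a given string by chance, and an adversary who sees the codeword can make such matches far more frequent. We replace this count by a deterministic statement about arbitrary sets of erased reads (Lemma~\ref{lem:cubes}). Its proof borrows the idea of a small family of exceptional sets from the hypergraph container method \cite{BMS,ST}, and the idea of repeated reweighting from boosting proofs of the dense model theorem \cite{TTV}. A small family of approximating distributions is also used, for a converse, in \cite{LR}.

Section~\ref{sec:model} gives the model and the results. Sections~\ref{sec:ach} and \ref{sec:conv} prove the capacity formula, and Section~\ref{sec:closed} derives the two closed forms. Section~\ref{sec:concl} lists some open questions.

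\emph{Notation:} Binary strings are underlined. We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$. The indicator of an event $A$ is $\I_A$, and $\perp$ is the erasure symbol. The blocks of a partition are nonempty. The \emph{density} of a subset of $\{0,1\}^s$ is its size divided by $2^s$. Logarithms are to base $2$. We ignore the rounding of $K$, $L$, $2^{nR}$ and fixed multiples of $L$ to integers.

\section{Channel Description and Main Results}
\label{sec:model}

A message, uniform on $[2^{nR}]$, is encoded as a string $\vx\in\{0,1\}^n$ with positions in $\mathbb{Z}_n$. The channel draws $K$ independent uniform starting positions $t_1,\dots,t_K$. Read $i$ covers the window $A_i=[t_i:t_i+L-1]$. As in \cite{RVS,NKP}, we take $L=\Lb\log n$ and $K=cn/L$ for constants $\Lb$ and $c>0$. Throughout, we assume that $0<\delta<1$ and $\Lb(1-\delta)>1$, and we put
\[
\Delta=\delta L,\qquad S=L-\Delta,\qquad \lambda=\frac{c}{\Lb},\qquad \rho=1-\delta-\frac1{\Lb}>0 .
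\]
Thus $K\log n=\lambda n$ and $S-\log n=\rho L$.

For each read, an adversary chooses a \emph{mask} $M_i\subseteq[0:L-1]$ with $|M_i|\ge S$. The read shows $x_{t_i+j}$ at each offset $j\in M_i$, and $\perp$ at the other offsets. We call $\sigma=(t_i,M_i)_{i\in[K]}$ the \emph{layout}. The decoder receives only the multiset $\cY=\cY(\vx,\sigma)$ of the $K$ erased reads.

The code is deterministic and known to the adversary, who may randomize. We distinguish three adversaries.
\begin{itemize}
\item A \emph{blind} adversary knows neither the message nor the starting positions.
\item An \emph{alignment-aware} adversary knows all starting positions, but not the message.
\item An \emph{omniscient} adversary knows both.
\end{itemize}
A rate is achievable if some sequence of codes and decoders has vanishing error probability, uniformly over the strategies of the adversary. Let $C_{\rm bl}$ and $C_{\rm al}$ be the suprema of the achievable rates against the first two adversaries, when the decoder outputs a single message. Against an omniscient adversary, the unique-decoding capacity is unknown even for the ordinary binary erasure channel, where it is the rate--distance problem. We therefore define $C_{\rm om}$ by list decoding. The decoder outputs a list whose size is bounded independently of $n$, and it errs if the message is not on the list.

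To state the capacity, consider real numbers $\tau_1\le\dots\le\tau_r$. A \emph{run} is a nonempty set of consecutive indices. With $\mathrm{Leb}$ denoting length, define
\begin{align}
\bar v(B)&=\max_{J\subseteq B}\Big\{\mathrm{Leb}\Big(\bigcup_{i\in J}[\tau_i,\tau_i+\Lb)\Big)-\delta\Lb\,|J|\Big\},\label{eq:vbar}\\
\Gamma(\tau_1,\dots,\tau_r)&=\min_{\cP}\sum_{B\in\cP}\big(\bar v(B)-1\big),\label{eq:Gamma}
\end{align}
where $\cP$ ranges over the partitions of $[r]$ into runs. Let $G_1,G_2,\dots$ be independent exponential variables of rate $\lambda$. Put $\nu=\min\{j:G_j\ge\Lb\}$, so that $\E[\nu]=e^c$, and let
\[
\mathsf{T}=(0,\;G_1,\;G_1+G_2,\;\dots,\;G_1+\dots+G_{\nu-1}).
\]
These are the starting positions, in units of $\log n$, of a typical maximal chain of overlapping reads.

\begin{theorem}
\label{thm:main}
Let $c>0$, $0<\delta<1$ and $\Lb(1-\delta)>1$. Then
\begin{equation}
C_{\rm om}=C_{\rm al}=C^*\triangleq\lambda e^{-c}\,\E[\Gamma(\mathsf{T})].
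\label{eq:main}
\end{equation}
At any rate above $C^*$, an alignment-aware adversary can make the error probability tend to $1$, even if lists of size $2^{o(n)}$ are allowed.
\end{theorem}

In the \emph{multispectrum channel} there is exactly one read for each of the $n$ starting positions, and an omniscient adversary erases up to $\Delta$ symbols of each. Its zero-error list-decoding capacity is the supremum of the rates at which a list of bounded size can be made to contain the message always.

\begin{theorem}
\label{thm:deep}
Let $0<\delta<1$ and $\Lb(1-\delta)>1$. The zero-error list-decoding capacity of the multispectrum channel is
\begin{equation}
C_\infty(\delta)\triangleq\min\Big\{1-\delta,\ \frac{1-\delta-1/\Lb}{\delta}\Big\}.
\label{eq:deep}
\end{equation}
Moreover, for all $c>0$ and $0<\gamma<\rho$,
\begin{equation}
(1-e^{-c\gamma})\,C_\infty(\delta+\gamma)\le C^*\le C_\infty(\delta).
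\label{eq:sandwich}
\end{equation}
In particular, $C^*\to C_\infty(\delta)$ as $c\to\infty$.
\end{theorem}

\begin{theorem}
\label{thm:blind}
Under the assumptions of Theorem~\ref{thm:main}, $C_{\rm bl}=1-e^{-c(1-\delta-1/\Lb)}$. Erasing the last $\Delta$ symbols of every read already limits the rate to this value.
\end{theorem}

\begin{remark}
For nonempty $J$, the expression in braces in \eqref{eq:vbar} equals $(1-\delta)\Lb+\sum_g(\min\{g,\Lb\}-\delta\Lb)$, where $g$ runs over the gaps between consecutive members of $J$. Hence $\Gamma$ can be computed by dynamic programming in $O(r^3)$ steps. Any particular partition gives an upper bound. For example, cut a Poisson process of rate $\lambda$ greedily into runs of diameter at most $\delta\Lb$. Each run contributes $\rho\Lb$, and the runs begin at mean spacing $\delta\Lb+1/\lambda$. Since chains of overlapping reads begin at rate $\lambda e^{-c}$, the renewal--reward theorem gives
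\begin{equation}
C^*\le\frac{c\rho}{1+c\delta}.\label{eq:dead}
\end{equation}
\end{remark}

\begin{remark}
If the encoder and decoder share a key hidden from the adversary, the list can be removed in the standard way (cf.\ \cite{Lan}). Append to the message a $\lceil\log n\rceil$-bit tag computed by a secret pairwise independent hash function. Each wrong message on the list then carries a valid tag with probability at most $1/n$.
\end{remark}

The first term in \eqref{eq:deep} is what an adversary can enforce even against a decoder that knows where every read belongs. The second term is the smaller one exactly when $\Lb(1-\delta)^2<1$. In that range the loss of order has a cost that no sequencing depth removes. For instance, take $\Lb=1.75$ and $\delta=0.3$, one of the settings plotted in \cite{NKP}. At $c=10$ we have $C_{\rm bl}\approx0.72$, while $C^*<0.33$ by \eqref{eq:dead}. As $c\to\infty$, $C_{\rm bl}$ tends to $1$, while $C^*$ tends to $3/7$.

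Theorem~\ref{thm:blind} also bears on the comparison in \cite{NKP} between erased and shortened reads. At an equal number of reads, no blind placement of the erasures is worse than shortening.

\begin{remark}
We neither use nor compare against the rate formula of \cite[Theorem~1]{NKP}, because for some parameters it exceeds what the uniform random codebook used there can achieve. Indeed, the reads of $\mathsf{SSE}(\delta)$ are independent given the input. For a uniform input, a read with mask $M$ matches fewer than $n2^{-|M|}$ wrong positions on average, so its mutual information with the input is at most $(1-\delta)L-\log n+o(\log n)$. That codebook is thus limited to the rate $c\rho$. At $(c,\Lb,\delta)=(1,1.75,0.3)$ this is $0.129$, whereas the formula gives $0.178$.
\end{remark}

\section{Achievability (Proof of Theorem \ref{thm:main})}
\label{sec:ach}

\subsection{Outline of the Coding Scheme}
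We attach to each layout a number, its net coverage, and construct one code that works for every layout whose net coverage exceeds the message length by a small margin.
\begin{itemize}
\item \underline{Codebook:} The codewords are drawn independently and uniformly from a set $\cG$ of \emph{generic} strings. A string is generic if few of its substrings lie in any one member of a fixed family of sparse sets.
\item \underline{Encoder:} Message $w$ is stored as the codeword $\vx_w$.
\item \underline{Decoder:} The decoder lists every message whose codeword produces the observed reads under some layout of large net coverage.
\end{itemize}
The restriction to generic strings is essential to the count. Suppose that the adversary prefers to erase ones. Then the reads show mostly zeros, and they fit together in many false ways. However, the strings assembled in those ways have many unbalanced substrings, so they can be excluded from the codebook in advance. Lemma~\ref{lem:cubes} shows that every way of creating false overlaps leaves some trace of this kind.

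\subsection{Islands and Net Coverage: Definitions and Terminology}

\begin{definition}[Islands]
Two reads overlap if their windows intersect. An \emph{island} is a connected component of this relation on $[K]$. For a fixed integer $k$, an island is \emph{small} if it has at most $k$ reads.
\end{definition}

A small island covers an arc of at most $kL$ positions, which we regard as an interval of $\mathbb{Z}$. We order its reads by starting position, breaking ties by index.

\begin{definition}[Visible and net coverage]
For a set $B$ of reads, $V(B)=|\bigcup_{i\in B}(t_i+M_i)|$ is the number of positions visible in at least one of them. The \emph{net coverage} of an island $I$ is
\begin{equation}
\Vh(I)=\min_{\cP}\sum_{B\in\cP}\big(V(B)-\log n\big),\label{eq:net}
\end{equation}
where $\cP$ ranges over all partitions of $I$. The net coverage $\Phi_k(\sigma)$ of a layout is the sum of $\Vh(I)$ over its small islands.
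\end{definition}

The charge of $\log n$ bits per piece is the reordering cost of \cite{RVS,RVS2}. The minimum over partitions is known in combinatorial optimization as a Dilworth truncation \cite[Ch.~48]{Sch}.

We first find how small the adversary can make $\Vh(I)$. Say that a set $U\subset\mathbb{Z}$ \emph{serves} read $i$ if $|U\cap A_i|\ge S$. For a nonempty subset $B$ of a small island, let $A_B=\bigcup_{i\in B}A_i$ and
\[
v(B)=\max_{J\subseteq B}\big\{|A_J|-\Delta|J|\big\}.
\]

\begin{lemma}
\label{lem:serve}
The smallest size of a set serving every read of $B$ is $v(B)$.
\end{lemma}
\begin{IEEEproof}
A serving set misses at most $\Delta$ positions of each window. It therefore contains at least $|A_J|-\Delta|J|$ positions of $A_J$, for every $J\subseteq B$.

For the other direction, scan $A_B$ from left to right. Hide a position if every window of $B$ containing it has fewer than $\Delta$ hidden positions so far. The set $U$ of positions that are not hidden serves $B$. Let $s_1=\max U$. Some read $i_1$ covers $s_1$ and has $\Delta$ hidden positions to the left of $s_1$. Let $s_2$ be the largest element of $U$ below $t_{i_1}$, choose $i_2$ in the same way, and continue until no such element remains. The windows of $J=\{i_1,i_2,\dots\}$ cover $U$. The intervals $[t_{i_j}:s_j]$ are disjoint, and each has $\Delta$ hidden positions. Hence $|U|\le|A_J|-\Delta|J|$.
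\end{IEEEproof}

For a small island $I$, let $\Gamma_n(I)$ be the minimum of $\sum_{B\in\cP}(v(B)-\log n)$ over the partitions $\cP$ of $I$ into runs. This is $\log n$ times the value of $\Gamma$ at the points $t_i/\log n$, $i\in I$.

\begin{lemma}
\label{lem:runs}
The minimum of $\sum_{B\in\cP}(v(B)-\log n)$ over all partitions of $I$ is attained by a partition into runs. Consequently, $\Vh(I)\ge\Gamma_n(I)$ for every choice of masks.
\end{lemma}

The first statement is proved by an exchange argument in Appendix~\ref{app:runs}. The second follows because the positions visible in $B$ serve $B$, so that $V(B)\ge v(B)$.

\subsection{Concentration Results and Counting Bounds}
Let
\[
C_k=\lambda e^{-c}\,\E[\Gamma(\mathsf{T})\I_{\{\nu\le k\}}],\qquad p_k=e^{-c}\,\E[\nu\I_{\{\nu>k\}}].
\]
Since $0\le\Gamma(\mathsf{T})\le\nu\Lb$, we have $C_k\uparrow C^*$ and $p_k\downarrow0$ as $k\to\infty$.

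\begin{lemma}
\label{lem:lln}
Fix $k$. As $n\to\infty$, $\frac1n\sum_{I\text{ small}}\Gamma_n(I)\to C_k$ in probability, and the fraction of reads outside small islands tends to $p_k$ in probability.
\end{lemma}
\begin{IEEEproof}
Fix $r\le k$ and a continuous function $f$ on $[0,\Lb]^{r-1}$. Let $\Sigma$ be the sum, over the islands with $r$ reads, of $f$ evaluated at their consecutive gaps divided by $\log n$. A given ordered $r$-tuple of reads forms an island with gaps $g_1,\dots,g_{r-1}\in[0:L-1]$ with probability
\[
n^{-(r-1)}\Big(1-\frac{2L-1+\sum_j g_j}{n}\Big)^{K-r}.
\]
There are $(1+o(1))K^r$ such tuples, and gap vectors with a zero entry contribute $o(K)$ to $\E[\Sigma]$. A Riemann sum therefore gives
\[
\frac{\E[\Sigma]}{K}\to\int_{[0,\Lb]^{r-1}}f(u)\,\lambda^{r-1}e^{-2c-\lambda\sum_j u_j}\,du
=e^{-c}\,\E\big[f(G_1,\dots,G_{r-1})\I_{\{\nu=r\}}\big].
\]
Moving one read creates or destroys a bounded number of islands, and so changes $\Sigma$ by $O(1)$. By \eqref{eq:mcd} in Appendix~\ref{app:conc}, $(\Sigma-\E[\Sigma])/K\to0$ in probability. Now take $f=\Gamma$ and $f=r$ in turn, sum over $r\le k$, and use $K\log n=\lambda n$.
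\end{IEEEproof}

The next lemma is abstract. Let $\cU_1,\dots,\cU_r$ be finite sets. For each nonempty $B\subseteq[r]$, let $\mu_B$ be a probability distribution on $\cU_B=\prod_{i\in B}\cU_i$. These distributions need not be marginals of one another. For $\by=(y_1,\dots,y_r)$, write $\by_B=(y_i)_{i\in B}$. An \emph{exception system} is a collection $\cE=(\cE_B)$ of sets $\cE_B\subseteq\cU_B$. Its \emph{mass} is $\max_B\mu_B(\cE_B)$, and $\by$ \emph{avoids} it if $\by_B\notin\cE_B$ for all $B$.

\begin{lemma}[Container lemma]
\label{lem:cont}
For all $r\ge1$ and $b,\epsilon>0$ there is $\zeta>0$ such that the following holds for $n\ge n_0(r,b,\epsilon)$. Suppose that $|\cU_{[r]}|\le n^b$ and that $F:\cU_{[r]}\to[0,\infty)$ satisfies
\begin{equation}
\sum_{\by}F(\by)\prod_{B\in\cP}n\mu_B(\by_B)\le1\quad\text{for every partition $\cP$ of $[r]$.}\label{eq:H}
\end{equation}
Then there is a family of at most $2^{n^{1-\zeta}}$ exception systems, each of mass at most $n^{-\zeta}$, with the following property. For any sets $Y_i\subseteq\cU_i$ of size at most $n^{1+\zeta}$, some $\cE$ in the family satisfies
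\[
\sum_{\by\in Y_1\times\dots\times Y_r:\ \by\text{ avoids }\cE}F(\by)\le n^{\epsilon}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:cont}. The important point is that the family is fixed before the sets $Y_i$ are chosen, and that naming one of its members takes far fewer than $n$ bits.

We apply the lemma to tuples $\by$ of strings in $\{0,1,\perp\}^s$. For $\va\in\{0,1\}^s$, write $\by_B\sim\va$ if each $y_i$, $i\in B$, agrees with $\va$ wherever it is unerased. Let $V(\by_B)$ be the number of coordinates that are unerased in some $y_i$, $i\in B$. Define $\Vh(\by)$ from these numbers as in \eqref{eq:net}.

\begin{lemma}
\label{lem:cubes}
For all $r\ge1$ and $b,\epsilon>0$ there is $\zeta>0$ such that the following holds for large $n$ and all $s\le b\log n$. There is a family $\mathfrak{B}_{s,r}$ of at most $2^{n^{1-\zeta}}$ subsets of $\{0,1\}^s$, each of density at most $n^{-\zeta}$, such that for every $Y\subseteq\{0,1,\perp\}^s$ with $|Y|\le n^{1+\zeta}$, some $\cB\in\mathfrak{B}_{s,r}$ satisfies
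\begin{equation}
2^{-s}\sum_{\va\notin\cB}\ \sum_{\by\in Y^r:\ \by\sim\va}2^{\Vh(\by)}\le n^{\epsilon}.\label{eq:cubes}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $\cU_i=\{0,1,\perp\}^s$, so that $|\cU_{[r]}|\le n^{b'}$ with $b'=2rb$. Let $\xi$ be the constant given by Lemma~\ref{lem:cont} for $(r,b',\epsilon/3)$. For any collection $\mu=(\mu_B)$ of distributions, put
\[
\mu_B^*(\va)=\sum_{\by_B\sim\va}\mu_B(\by_B)2^{V(\by_B)},\qquad
\cB_\mu=\big\{\va:\ \max_B\mu_B^*(\va)>n^{\epsilon/(3r)}\big\}.
\]
A uniform $\va$ satisfies $\by_B\sim\va$ with probability $0$ or $2^{-V(\by_B)}$. So $\mu_B^*$ has mean at most $1$, and $\cB_\mu$ has density at most $2^rn^{-\epsilon/(3r)}$. Define
\[
F_\mu(\by)=n^{-\epsilon/3}\,2^{\Vh(\by)-s}\,\big|\{\va\notin\cB_\mu:\ \by\sim\va\}\big|.
\]
For every partition $\cP$ we have $2^{\Vh(\by)}\le\prod_{B\in\cP}(2^{V(\by_B)}/n)$. Therefore
\[
\sum_{\by}F_\mu(\by)\prod_{B\in\cP}n\mu_B(\by_B)\le n^{-\epsilon/3}\,2^{-s}\sum_{\va\notin\cB_\mu}\prod_{B\in\cP}\mu_B^*(\va)\le1,
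\]
which is \eqref{eq:H}.

Let $h=\lfloor b'/\xi\rfloor+1$ and $Q=2^rh$. Given $Y$, we run $Q$ rounds, starting from the uniform distributions $\mu^1$. In round $j$, apply Lemma~\ref{lem:cont} to $\mu^j$ and $F_{\mu^j}$, with every $Y_i=Y$, to obtain a system $\cE^j$. Then set
\[
\mu_B^{j+1}=\tfrac12\mu_B^j+\tfrac12\mu_B^j(\,\cdot\mid\cE_B^j),
\]
leaving $\mu_B^j$ unchanged if $\cE_B^j$ is empty. All these distributions have full support.

Each round multiplies the probability of a point by at least $1/2$, and by at least $n^\xi/2$ if the point lies in $\cE_B^j$. A point lying in $h$ of the sets $\cE_B^1,\dots,\cE_B^Q$ would finish with probability at least $2^{-Q}n^{h\xi-b'}>1$, which is impossible. Since there are fewer than $2^r$ sets $B$, every $\by$ avoids at least one of $\cE^1,\dots,\cE^Q$.

Let $\cB=\bigcup_{j\le Q}\cB_{\mu^j}$. The left side of \eqref{eq:cubes} is at most
\[
\sum_{j\le Q}\ \sum_{\by\in Y^r:\ \by\text{ avoids }\cE^j}n^{\epsilon/3}F_{\mu^j}(\by)\le Qn^{2\epsilon/3}\le n^\epsilon .
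\]
The set $\cB$ has density $O(n^{-\epsilon/(3r)})$. It is determined by $\cE^1,\dots,\cE^Q$, and each of these has at most $2^{n^{1-\xi}}$ possible values given the earlier ones. So at most $2^{Qn^{1-\xi}}$ sets $\cB$ arise as $Y$ varies. Any $\zeta<\min\{\xi,\epsilon/(3r)\}$ now suffices.
\end{IEEEproof}

From now on fix $k$, $R>0$ and $\epsilon>0$. Apply Lemma~\ref{lem:cubes} for each $r\le k$, with $b=k\Lb$ and with $\epsilon'=\epsilon/(4\lambda)$ in place of $\epsilon$. The lemma remains true when $\zeta$ is decreased, so we may use one $\zeta\in(0,1)$ for all $r\le k$. Let $q=\lceil n^{1-\zeta/2}\rceil$.

\begin{definition}[Generic strings]
A string $\vx\in\{0,1\}^n$ is \emph{generic} if there are no $s\le kL$, $r\le k$ and $\cB\in\mathfrak{B}_{s,r}$ for which $\vx$ has $q$ substrings, on pairwise disjoint arcs of length $s$, that all lie in $\cB$. The set of generic strings is denoted by $\cG$.
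\end{definition}

\begin{lemma}
\label{lem:generic}
For large $n$, $|\cG|\ge2^{n-1}$.
\end{lemma}
\begin{IEEEproof}
Substrings of a uniform string on disjoint arcs are independent. So a given $\cB$ witnesses a failure with probability at most $\binom nq n^{-\zeta q}\le(en^{1-\zeta}/q)^q\le2^{-q}$. There are at most $k^2L\,2^{n^{1-\zeta}}=2^{o(q)}$ choices of $(s,r,\cB)$.
\end{IEEEproof}

\subsection{Decoding Algorithm}
Call a layout $\sigma$ \emph{good} if $\Phi_k(\sigma)\ge n(R+\epsilon)$. On receiving $\cY$, the decoder forms the candidate set
\[
\Lambda(\cY)=\{\vx\in\cG:\ \cY(\vx,\sigma)=\cY\text{ for some good layout }\sigma\}
\]
and lists the messages $w$ with $\vx_w\in\Lambda(\cY)$. If a single estimate is required, it declares a failure unless the list has exactly one entry. Whenever the true layout is good, the true message is on the list.

\begin{proposition}
\label{prop:univ}
For large $n$ there is a codebook of $2^{nR}$ generic strings such that
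\begin{enumerate}
\item[(a)] for every output $\cY$, the list has at most $m=\lceil4c/\epsilon\rceil$ entries, and
\item[(b)] for every good layout, the list consists of the true message alone for all but a fraction $12/n$ of the messages.
\end{enumerate}
\end{proposition}

\subsection{Detailed Proof of Achievability}
We first show that, for large $n$ and every output $\cY$,
\begin{equation}
|\Lambda(\cY)|\le2^{-n(R+\epsilon/2)}\,|\cG|.\label{eq:cand}
\end{equation}
For $L\le s\le kL$, let $Y_s$ consist of all strings of length $s$ obtained by padding a read of $\cY$ with erasures on the left and right. Then $|Y_s|\le KkL=ckn\le n^{1+\zeta}$. Let $\cB_{s,r}$ be the set that Lemma~\ref{lem:cubes} provides for $Y_s$, and put
\[
\Psi_{s,r}(\va)=\I_{\{\va\notin\cB_{s,r}\}}\sum_{\by\in Y_s^r:\ \by\sim\va}2^{\Vh(\by)} .
\]
For uniform $\va$, this function has mean at most $n^{\epsilon'}$.

Take $\vx\in\Lambda(\cY)$ and a good layout that produces $\cY$ from it. Consider a small island $I$ with $r$ reads, covering an arc of length $s$ on which $\vx$ equals $\va$. Discard $I$ if $\va\in\cB_{s,r}$. Since $\vx$ is generic, at most $k^2Lq$ islands are discarded. Each has $\Vh(I)\le kL$, so their total net coverage is $o(n)$. For a retained island, its own padded reads form one of the tuples in the sum, and so $\Psi_{s,r}(\va)\ge2^{\Vh(I)}$.

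Call the set of retained arcs, each labelled with its number of reads, the \emph{skeleton}. We have shown that
\begin{equation}
\prod_{\text{arcs of the skeleton}}\Psi_{s,r}(\va)\ge2^{n(R+\epsilon)-o(n)}.\label{eq:prod}
\end{equation}
Now fix a skeleton and let $\vx$ be uniform on $\{0,1\}^n$. The arcs are disjoint, so the product has mean at most $n^{\epsilon'K}=2^{\epsilon n/4}$. By Markov's inequality, \eqref{eq:prod} holds with probability at most $2^{-n(R+3\epsilon/4)+o(n)}$. The number of skeletons is at most
\[
\sum_{j\le K}\binom nj(k^2L)^j=2^{O(K\log\log n)}=2^{o(n)}.
\]
A union bound and Lemma~\ref{lem:generic} give \eqref{eq:cand}.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:univ}]
Draw $N=2^{nR}$ codewords independently and uniformly from $\cG$. By \eqref{eq:cand}, a given output yields $m$ or more entries with probability at most $2^{-m\epsilon n/2}\le4^{-cn}$. There are at most $3^{KL}=3^{cn}$ outputs, so (a) holds with probability tending to $1$.

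For (b) we use a concentration argument of the kind in \cite{CN}. Fix a good layout $\sigma$, and write $\vx\to\vx'$ if $\vx'\in\Lambda(\cY(\vx,\sigma))$. Let $\pi(\vx')$ be the probability that $\vx\to\vx'$ when $\vx$ is uniform on $\cG$. By \eqref{eq:cand}, the sum $\Pi=\sum_w\pi(\vx_w)$ has mean at most $2^{-\epsilon n/2}$.

Its terms are also uniformly small. Being good, $\sigma$ has at least $\epsilon n/(kL)$ small islands. Choose one read from each. If $\vx\to\vx'$, then each chosen read of $\vx$ agrees with $\vx'$ at some starting position. For $\vx$ uniform on $\{0,1\}^n$ these events are independent, and each has probability at most $n2^{-S}=2^{-\rho L}$. Hence $\pi(\vx')\le2^{1-\rho\epsilon n/k}$ for every $\vx'$. Rescaling the terms by this bound and applying \eqref{eq:cher}, we get $\Pr(\Pi\ge1/n)\le2^{-2^{\Omega(n)}}$.

Let $Z_w$ indicate the event that $\sum_{u<w}\pi(\vx_u)\le1/n$ and that $\vx_w\to\vx_u$ for some $u<w$. Given the earlier codewords, $Z_w=1$ with probability at most $1/n$. So \eqref{eq:cher} gives $\Pr(\sum_wZ_w\ge6N/n)\le2^{-6N/n}$. The same holds with the order of the messages reversed. Thus, except with probability $2^{-2^{\Omega(n)}}$, at most $12N/n$ messages have another message on their list under $\sigma$. There are at most $(n2^L)^K=2^{O(n)}$ layouts, so (b) also holds with probability tending to $1$.
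\end{IEEEproof}

Now let $0<R<C^*$, and choose $k$ and $\epsilon$ with $R+\epsilon<C_k$. By Lemma~\ref{lem:lln}, with probability tending to $1$ the starting positions satisfy
\begin{equation}
\sum_{I\text{ small}}\Gamma_n(I)\ge n(R+\epsilon).\label{eq:goodt}
\end{equation}
By Lemma~\ref{lem:runs}, the layout is then good for \emph{every} choice of masks. Part (a) of Proposition~\ref{prop:univ} gives $C_{\rm om}\ge C^*$. For an alignment-aware adversary the layout is independent of the message, so part (b) gives $C_{\rm al}\ge C^*$.

\section{Converse (Proof of Theorem \ref{thm:main})}
\label{sec:conv}
We give an alignment-aware strategy under which few outputs are possible. We use the fact that, for $1\le N\le n\le2^v$, the logarithm of the number of multisets of $N$ binary strings of length $v$ satisfies
\begin{equation}
\log\binom{2^v+N-1}{N}\le N(v-\log n)+N\log\frac{2en}{N}.\label{eq:multi}
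\end{equation}

Fix $k$. The adversary cuts each small island $I$ into runs attaining $\Gamma_n(I)$. For each run $B$ it takes the serving set $U_B$ built in the proof of Lemma~\ref{lem:serve}, and it erases from each read of $B$ the positions outside $U_B$. This respects the budget $\Delta$. The remaining reads are left intact.

The \emph{shape} of a run is the sequence of gaps between its starting positions. There are at most $D=kL^k$ shapes. The shape determines $U_B$ relative to the first starting position. Hence the erased reads of $B$ are determined by its shape and by the $v(B)$ bits of $\vx$ on $U_B$.

Fix the starting positions. Suppose that shape $j$ occurs $N_j$ times and has a serving set of size $v_j$, where $v_j\ge S>\log n$. The output is determined by one multiset of $N_j$ strings of length $v_j$ for each $j$, together with the $K'$ reads outside small islands. Since $\sum_jN_j\le K$, concavity gives
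\[
\sum_jN_j\log\frac{2en}{N_j}\le K\log\frac{2enD}{K}=o(n).
\]
By \eqref{eq:multi}, the logarithm of the number of possible outputs, as $\vx$ ranges over $\{0,1\}^n$, is at most
\[
\sum_{I\text{ small}}\Gamma_n(I)+LK'+o(n).
\]
By Lemma~\ref{lem:lln}, this quantity divided by $n$ tends to $C_k+cp_k$ in probability.

Let $R>C^*$, and choose $k$ with $C_k+cp_k<R$. The number of messages on which a decoder succeeds is at most the number of possible outputs times the list size. For lists of size $2^{o(n)}$, this is a vanishing fraction of $2^{nR}$ with probability tending to $1$. The message is independent of the starting positions, so the error probability tends to $1$. An omniscient adversary can use the same strategy, which completes the proof of Theorem~\ref{thm:main}.

\section{Closed Forms (Proofs of Theorems \ref{thm:deep} and \ref{thm:blind})}
\label{sec:closed}

\subsection{Proof of Theorem \ref{thm:deep}}
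Let $C_{\rm ms}$ be the zero-error list-decoding capacity of the multispectrum channel. We prove that
\begin{equation}
(1-e^{-c\gamma})\,C_\infty(\delta+\gamma)\le C^*\le C_{\rm ms}\le C_\infty(\delta).\label{eq:chain}
\end{equation}
The theorem follows on letting $c\to\infty$ and then $\gamma\to0$.

\emph{The last inequality.} We use two strategies. In the first, the positions $[jL:jL+\Delta-1]$, $0\le j<\lfloor n/L\rfloor$, are erased in every read. No window contains more than $\Delta$ of them. The output depends on only $(1-\delta)n+O(L)$ bits of $\vx$, so $C_{\rm ms}\le1-\delta$.

In the second, for $0\le j<\lfloor n/\Delta\rfloor$, every read starting in $[j\Delta:(j+1)\Delta-1]$ shows only the $S$ positions $[(j+1)\Delta:j\Delta+L-1]$, which all these reads cover. (Making neighbouring windows select one common substring is also the idea behind winnowing \cite{SWA}.) The remaining reads are left intact. The output is determined by a multiset of $\lfloor n/\Delta\rfloor$ strings of length $S$ and by $O(L)$ further bits. By \eqref{eq:multi}, $C_{\rm ms}\le\rho L/\Delta=\rho/\delta$.

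\emph{The middle inequality.} Let $0<R<C^*$ and take the code of Section~\ref{sec:ach}. Given an erased multispectrum, consider drawing $K$ of its members uniformly with replacement and running the list decoder on them. Their starting positions are independent and uniform, so \eqref{eq:goodt} holds with probability tending to $1$. For large $n$, the true message is therefore listed with probability at least $1/2$, whatever the message and the masks. Let the new decoder output all messages that are listed with probability at least $1/2$. This rule is deterministic, never misses the true message, and outputs at most $2m$ messages.

\emph{The first inequality.} Put $g=\gamma L$ and $S'=S-g>\log n$, so that
\[
\kappa\triangleq C_\infty(\delta+\gamma)=\min\Big\{\frac{S'}{L},\ \frac{S'-\log n}{L-S'}\Big\}.
\]
Let $U$ be a smallest set serving a run $B$, and let $Z_B=\bigcup_{i\in B}[t_i:t_i+g-1]$. Consider the function $f(t)=|U\cap[t:t+L-1]|$ on $\mathbb{Z}$. Its values sum to $L|U|$, it changes by at most $1$ per step, and $f(t_i)\ge S$ for $i\in B$. So $f\ge S'+1$ on $Z_B$. Moreover, $f$ sums to at least $S'+(S'-1)+\dots+1\ge S'^2/2$ to the left of $\min Z_B$, and likewise to the right of $\max Z_B$. Thus $L|U|\ge S'|Z_B|+S'^2$, that is,
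\[
|Z_B|\le(L-S')+\frac{L}{S'}\big(|U|-S'\big).
\]
Since $|U|\ge S'$, multiplying by $\kappa$ gives
\[
\kappa|Z_B|\le(S'-\log n)+(|U|-S')=v(B)-\log n .
\]
Summing over the runs of an optimal partition yields $\Gamma_n(I)\ge\kappa|Z_I|$.

This holds for islands of any fixed size. Dividing by $\log n$ and using the continuity of both sides in the starting positions, we obtain
\[
\Gamma(\mathsf{T})\ge\kappa\sum_{j=1}^{\nu}\min\{G_j,\gamma\Lb\}.
\]
By Wald's identity the sum has mean $e^c(1-e^{-c\gamma})/\lambda$. This proves \eqref{eq:chain}.

\subsection{Proof of Theorem \ref{thm:blind}}
Erasing the last $\Delta$ symbols of each read gives the noiseless channel with normalized read length $\Lb'=(1-\delta)\Lb>1$ and depth $c'=(1-\delta)c$. By \cite{RVS}, its capacity is $1-e^{-c'(1-1/\Lb')}=1-e^{-c\rho}$. This is the upper bound.

The lower bound adapts the usual proof of the one-dimensional Brunn--Minkowski inequality. Let $M_i'$ be $M_i$ without its first $\lceil\log n\rceil$ elements. For a nonempty subset $B$ of a small island, take the read of $B$ whose last removed position lies furthest to the left. All of its removed positions lie strictly to the left of $\bigcup_{i\in B}(t_i+M_i')$. Hence
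\[
V(B)-\log n\ge\Big|\bigcup_{i\in B}(t_i+M_i')\Big|.
\]
Summing over blocks and islands gives $\Phi_k(\sigma)\ge X-LK'$. Here $X=|\bigcup_{i\in[K]}(t_i+M_i')|$, and $K'$ is the number of reads outside small islands.

Condition on the masks of a blind adversary. The starting positions remain independent and uniform, and $|M_i'|\ge\rho L-1$. Therefore
\[
\E[X]\ge n\Big(1-\Big(1-\frac{\rho L-1}{n}\Big)^K\Big)=n\big(1-e^{-c\rho}-o(1)\big).
\]
Moving one read changes $X$ by at most $L$, and $KL^2=O(n\log n)$. By \eqref{eq:mcd}, $(X-\E[X])/n\to0$ in probability, uniformly over the masks.

Given $0<R<1-e^{-c\rho}$, choose $k$ and $\epsilon$ with $R+\epsilon+cp_k<1-e^{-c\rho}$. By Lemma~\ref{lem:lln}, the layout is good with probability tending to $1$. It is independent of the message, so Proposition~\ref{prop:univ}(b) shows that $R$ is achievable.

\section{Conclusion}
\label{sec:concl}
For $\Lb(1-\delta)>1$, we determined the rates that shotgun sequencing supports when only the number of erasures per read is known. A blind adversary can do no better than to trim the reads. An adversary who knows the alignment should cut each island into runs and confine each run to as few positions as possible. Under list decoding, knowing the codeword gives no further advantage.

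Several questions remain. We have no elementary expression for $C^*$ at finite depth, and our codes are not efficiently decodable. We have not determined the unique-decoding capacity against an omniscient adversary in the absence of a shared key. Finally, an adversary who sees only the contents of the read it is erasing would be a natural model of sequence-dependent quality scores. Its list-decoding capacity is at least $C^*$, and we do not know its exact value.

\appendices

\section{Concentration Inequalities}
\label{app:conc}
Let $X$ be a function of $K$ independent variables that changes by at most $d$ when one variable is changed. McDiarmid's inequality \cite{McD} states that
\begin{equation}
\Pr(|X-\E[X]|\ge a)\le2e^{-2a^2/(Kd^2)}.\label{eq:mcd}
\end{equation}
Let $Z_1,\dots,Z_N$ take values in $[0,1]$, and suppose that each has conditional mean at most $p$ given the earlier ones. Then
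\begin{equation}
\Pr\Big(\sum_jZ_j\ge a\Big)\le2^{-a}\qquad\text{for }a\ge6Np.\label{eq:cher}
\end{equation}
Indeed, $4^z\le1+3z$ on $[0,1]$, so the probability is at most $e^{3Np}4^{-a}\le e^{a/2}4^{-a}$.

\section{Proof of Lemma \ref{lem:runs} (Runs Are Optimal)}
\label{app:runs}
Number the reads of $I$ in order. The \emph{hull} of a block $B$ is $[\min B:\max B]$. Among the optimal partitions, choose one with the smallest total size of hulls. It suffices to show that its hulls are pairwise disjoint.

Consecutive members of a block overlap. Otherwise we could split the block and its serving set at that point, lowering the cost by $\log n$. This has the following consequence. Let $U$ serve a block, and let $p\le p'$ be members of the block. Then each of the sets
\begin{equation}
U\cup\big((U\cap[t_p,t_{p'}))+L\big),\qquad U\cup\big((U\cap[t_p+L,t_{p'}+L))-L\big)\label{eq:fill}
\end{equation}
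serves every read $i\in[p:p']$. For the first set, let $j$ be the last member of the block with $j\le i$, so that $t_i-t_j<L$. Take the points of $U\cap A_j$ and add $L$ to those below $t_i$. This maps at least $S$ points injectively into the intersection of the first set with $A_i$. The second set is the mirror image.

Suppose now that two blocks $B,B'$ have intersecting hulls, with $\min B<\min B'$. Let $U,U'$ be smallest serving sets for them, and let $p$ be the last member of $B$ before $\min B'$.

\emph{Case 1: $\max B<\max B'$.} Let $p'$ be the first member of $B'$ after $\max B$. Put
\[
a=|U\cap[t_p+L,\infty)|,\qquad a'=|U'\cap(-\infty,t_{p'})|.
\]
We may move into $B$ all members of $B'$ before $p'$. By the second set in \eqref{eq:fill}, applied between $p$ and $\max B$, this raises $v(B)$ by at most $a$. It lowers $v(B')$ by at least $a'$. Alternatively, we may move into $B'$ all members of $B$ after $p$. By the first set in \eqref{eq:fill}, applied between $\min B'$ and $p'$, this raises $v(B')$ by at most $a'$. It lowers $v(B)$ by at least $a$. The two changes in cost are at most $a-a'$ and $a'-a$.

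\emph{Case 2: $\max B'<\max B$.} Let $p'$ be the first member of $B$ after $\max B'$, and put $a=|U\cap[t_p,t_{p'})|$. We may merge $B$ and $B'$. By \eqref{eq:fill}, the cost changes by at most $a-(|U'|-\log n)$.

Alternatively, we may form three blocks: the members of $B$ up to $p$, the members of $B$ from $p'$ on, and the rest of $B\cup B'$. The first is served by $U\cap(-\infty,t_p)$ together with the first $S$ points of $U\cap A_p$. Indeed, each of its windows either contains all these $S$ points or has lost no point of $U$. The second is served by $U\cap[t_{p'},\infty)$. These two sets have total size $|U|-a+S$. The third block lies in the hull of $B'$. At least $S$ points of $U'$ lie in the last window of $B'$, so by the first set in \eqref{eq:fill} this block is served by at most $2|U'|-S$ points. There is one more block than before, so the cost changes by at most $(|U'|-\log n)-a$.

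In each case the two bounds sum to zero, so one of the two modifications does not raise the cost. Every one of the modifications strictly lowers the total size of the hulls. This contradicts the choice of the partition.

\section{Proof of Lemma \ref{lem:cont} (Container Lemma)}
\label{app:cont}
We use induction on $r$. For $r=1$, take $\zeta=\epsilon/2$ and the single system $\cE_{\{1\}}=\{y:F(y)>n^{\zeta-1}\}$. Its mass is at most $n^{-\zeta}$ by \eqref{eq:H} and Markov's inequality, and the sum in question is at most $n^{1+\zeta}n^{\zeta-1}=n^\epsilon$.

Let $r\ge2$. Let $\xi$ be the constant for $(r-1,b,\epsilon/2)$, decreased if necessary so that $\xi\le\min\{\epsilon,1\}$. Put
\[
\zeta=\frac{\xi}{10r},\qquad\beta=n^{-\xi/2},\qquad\theta=n^{3\epsilon/4-1},\qquad\alpha=n^{-3\zeta}.
\]
Given $Y_1,\dots,Y_r$, we construct a system $\cE$. We then count the systems that can arise as the sets $Y_i$ vary. Write $\by=(y,\mathbf{z})$ with $\mathbf{z}=(z_2,\dots,z_r)$, and let $Y'=Y_2\times\dots\times Y_r$. We regard $Y_2,\dots,Y_r$ as disjoint sets.

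\emph{Step 1: averaging over the first coordinate.} The function
\[
F'(\mathbf{z})=\sum_{y\in\cU_1}n\mu_{\{1\}}(y)F(y,\mathbf{z})
\]
satisfies \eqref{eq:H} on the coordinates $[2:r]$. By induction there is a system $\cE'$ such that $F'$ sums to at most $n^{\epsilon/2}$ over the tuples of $Y'$ that avoid it. Let $F_0(y,\mathbf{z})=F(y,\mathbf{z})\I_{\{\mathbf{z}\text{ avoids }\cE'\}}$ and $\phi(y)=\sum_{\mathbf{z}\in Y'}F_0(y,\mathbf{z})$. Then
\begin{equation}
\sum_{y\in\cU_1}\mu_{\{1\}}(y)\phi(y)\le n^{\epsilon/2-1}.\label{eq:phi}
\end{equation}

\emph{Step 2: spread points and saturated pairs.} Fix $y\in Y_1$. Consider weights $\omega$ on $Y'$ with $0\le\omega(\mathbf{z})\le F_0(y,\mathbf{z})$. The \emph{load} of an element of $Y_l$ is the total weight of the tuples containing it. Choose $\omega_y$ of maximum total weight, subject to the total being at most $\theta$ and every load being at most $\beta\theta$. Call $y$ \emph{spread} if the total equals $\theta$.

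Suppose that $y$ is not spread. Call $(y,z_l)$ a \emph{saturated pair} if $z_l\in Y_l$ has load exactly $\beta\theta$. For each $l$, the point $y$ is in at most $1/\beta$ such pairs. If $(y,\mathbf{z})$ contains no saturated pair, then $\omega_y(\mathbf{z})=F_0(y,\mathbf{z})$, since otherwise this weight could be increased. Hence
\begin{equation}
\sum_{\mathbf{z}\in Y':\ (y,\mathbf{z})\text{ contains no saturated pair}}F_0(y,\mathbf{z})\le\theta.\label{eq:light}
\end{equation}

\emph{Step 3: tuples with a saturated pair.} For $l\in[2:r]$, let $H_l\subseteq Y_1\times Y_l$ be the set of saturated pairs. Then $|H_l|\le n^{1+\zeta}/\beta\le n^{1+\xi}$. Treat coordinates $1$ and $l$ as a single coordinate. The function $F$ still satisfies \eqref{eq:H}, since the new partitions are the old ones that keep $1$ and $l$ together. Apply the induction hypothesis with $H_l$ as the set for the merged coordinate. It gives a system $\cE^l$ such that $F$ sums to at most $n^{\epsilon/2}$ over the tuples of $Y_1\times Y'$ that have $(y,z_l)\in H_l$ and avoid $\cE^l$.

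\emph{Step 4: covering the spread points.} Form a \emph{sample} by keeping each element of $Y_2,\dots,Y_r$ independently with probability $\alpha$. A tuple of $Y'$ is kept if all its entries are. For every $y\in\cU_1$, put
\[
\tilde\phi(y)=\alpha^{-(r-1)}\sum_{\mathbf{z}\text{ kept}}F_0(y,\mathbf{z}),
\]
and let $\mathcal{D}=\{y\in\cU_1:\tilde\phi(y)\ge\theta/2\}$. Since $\E[\tilde\phi(y)]=\phi(y)$, \eqref{eq:phi} gives $\E[\mu_{\{1\}}(\mathcal{D})]\le2n^{-\epsilon/4}$. The expected size of the sample is at most $rn^{1-2\zeta}$. Call the sample \emph{admissible} if $\mu_{\{1\}}(\mathcal{D})\le16n^{-\epsilon/4}$ and its size is at most $8rn^{1-2\zeta}$. By Markov's inequality, this has probability at least $3/4$.

If $y$ is spread, then $\tilde\phi(y)\ge X_y\triangleq\alpha^{-(r-1)}\sum_{\mathbf{z}\text{ kept}}\omega_y(\mathbf{z})$, and $\E[X_y]=\theta$. Tuples with no common entry are kept independently. The tuples sharing an entry with a given one have total weight at most $r\beta\theta$. Therefore
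\[
\mathrm{Var}(X_y)\le\alpha^{-(r-1)}r\beta\theta^2\le rn^{-\xi/5}\theta^2 .
\]
By Chebyshev's inequality, $y\in\mathcal{D}$ with probability $1-o(1)$. So, with probability at least $1/2$, the sample is admissible and $y\in\mathcal{D}$.

Take $\lceil3\log n\rceil$ independent samples, and let $\mathcal{D}^*$ be the union of the sets $\mathcal{D}$ of the admissible ones. Since $|Y_1|\le n^2$, a union bound shows that, for some outcome, $\mathcal{D}^*$ contains every spread point. Fix such an outcome. Then $\mu_{\{1\}}(\mathcal{D}^*)=O(n^{-\epsilon/4}\log n)$. The set $\mathcal{D}^*$ is determined by $F$, by $\cE'$ and by the admissible samples. As lists of elements of $\cU_2,\dots,\cU_r$, these samples can be written with $O(n^{1-2\zeta}\log^2n)$ bits.

\emph{Step 5: conclusion.} Let $\cE$ be the union, for each $B$, of the systems $\cE',\cE^2,\dots,\cE^r$, with $\mathcal{D}^*$ added to $\cE_{\{1\}}$. Its mass is at most
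\[
rn^{-\xi}+O(n^{-\epsilon/4}\log n)\le n^{-\zeta}.
\]
If $(y,\mathbf{z})\in Y_1\times Y'$ avoids $\cE$, then $y$ is not spread and $F(y,\mathbf{z})=F_0(y,\mathbf{z})$. By \eqref{eq:light} and Step~3, the sum of $F$ over these tuples is at most
\[
n^{1+\zeta}\theta+(r-1)n^{\epsilon/2}\le n^\epsilon .
\]
Finally, the $r$ families from which $\cE',\cE^2,\dots,\cE^r$ were taken depend on $F$ and $\mu$, but not on the sets $Y_i$. So the logarithm of the number of systems $\cE$ that can arise is at most
\[
rn^{1-\xi}+O(n^{1-2\zeta}\log^2n)\le n^{1-\zeta}.
\]
This completes the induction.

\end{document}
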